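# A Short Proof of Local Superlinear Convergence for the Structured BFGS Secant Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis, Martínez and Tapia proved in 1989 that the structured BFGS secant method converges q-superlinearly when the initial point and the initial matrix are sufficiently accurate. They assume that the Hessian is positive definite at the solution, that the Hessian and its known part are Lipschitz continuous there, and that the secant vector is accurate to first order. We give a short, self-contained proof of this theorem under the same hypotheses. It rests on one observation: on the orthogonal complement of the step, the update changes the matrix only to second order. As a consequence, a weighted sum of the squared errors in the matrix and in the iterate decreases at every step, by at least a fixed multiple of the squared ratio of successive errors in the iterate. These ratios are therefore square summable. The application to nonlinear least squares is included.

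**Key words.** structured secant method, BFGS, superlinear convergence, Lyapunov function, least squares.

**Mathematics Subject Classification:** 65K05, 90C53.

## 1. Introduction.

Consider the problem

$$\text{minimize } f(x),\qquad x\in\mathbb R^n, \tag{1}$$

and suppose that the Hessian splits as $\nabla^2f(x)=C(x)+S(x)$, where the symmetric matrix $C(x)$ can be computed. A structured secant method keeps a symmetric estimate $A$ of the other term. It moves from $x$ to $x_+$ by

$$(A+C(x))\,s=-\nabla f(x),\qquad x_+=x+s. \tag{2}$$

Given an estimate $y^\#$ of $S(x_+)s$ and a vector $v$, called the scale, it then replaces $A$ by the symmetric matrix

$$A_+=A+\frac{(y^\#-As)v^T+v(y^\#-As)^T}{v^Ts}-\frac{(y^\#-As)^Ts}{(v^Ts)^2}\,vv^T. \tag{3}$$

The *structured BFGS method* of Dennis, Martínez and Tapia [Ref. 1] uses

$$v=y^S+\left(\frac{s^Ty^S}{s^TB^Ss}\right)^{1/2}B^Ss,\qquad y^S=y^\#+C(\bar x)s,\qquad B^S=A+C(\bar x). \tag{4}$$

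Here $\bar x$ is any point of the segment $[x,x_+]$, and it may be chosen afresh at each step. The method stops if $\nabla f(x)=0$. For least-squares problems this update goes back to Al-Baali and Fletcher [Ref. 2].

The theory of Dennis and Walker [Ref. 3] covers the structured PSB and DFP methods but not the scale (4). Local q-superlinear convergence for (4) is the main result, Theorem 3.2, of Ref. 1. The proof there first derives a bounded deterioration inequality, by a trace computation for an auxiliary update with exact data followed by two perturbation arguments. It then calls on three outside results:

- the theorem of Broyden, Dennis and Moré [Ref. 4], for linear convergence;
- a proposition of Griewank and Toint [Ref. 5], for accuracy of the matrices along the steps;
- the characterization of Dennis and Moré [Ref. 6], for the superlinear rate.

Engels and Martínez [Ref. 7] extended the theorem to the convex Broyden class. Yabe and Yamaki [Ref. 8], building on Stachurski [Ref. 9], treated a wider class.

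Other routes are known for the unstructured BFGS method. Ref. 4 works with the update of the inverse matrix. Byrd and Nocedal [Ref. 10] and Rodomanov and Nesterov [Ref. 11] use potentials built from the trace and the logarithm of the determinant. The BFGS analysis closest to ours is that of Jin and Mokhtari [Ref. 12], who obtain a rate of the form $(1/k)^{k/2}$ from the Frobenius norm of the matrix error. They keep a negative term in the trace computation, prove linear convergence, and then return to the matrix inequality for the superlinear rate.

Several of our ingredients come from this literature. Scaling by the Hessian at the solution and splitting a Frobenius norm along the step are classical devices (Refs. 4–6). Summing the decreases of a squared matrix error to obtain an explicit rate is familiar from Broyden's method for equations; see Broyden [Ref. 13] and Lin, Ye and Zhang [Ref. 14]. Nor do we claim the idea that squared secant errors are what matters: An [Ref. 15] obtains superlinear convergence of a different secant scheme under a square-Dini condition.

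Our contribution is the way the update is estimated, together with the single Lyapunov inequality that results. Along the step, the new matrix error is given by the secant equation. Orthogonally to the step, each term of the correction in (3) contains two small factors, and so the correction is of second order. We need no trace expansion, determinant, inverse update or auxiliary update, and we quote no convergence theorem. Linear and superlinear convergence are obtained together.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The hypotheses are those of Theorem 3.2 in Ref. 1.

**A1:** The point $x_*$ is a local minimizer of $f$.

**A2:** On an open ball $D$ centered at $x_*$, the function $f$ is $C^2$ and, for some constants $L$ and $L_C$,

$$\|\nabla^2f(x)-\nabla^2f(x_*)\|\le L\|x-x_*\|,\qquad \|C(x)-C(x_*)\|\le L_C\|x-x_*\|.$$

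**A3:** $\nabla^2f(x_*)$ is positive definite.

**A4:** There is a constant $K$ such that, whenever $x,x_+\in D$,

$$\|y^\#-S(x_*)s\|\le K\sigma\|s\|,\qquad\text{where }\ \sigma=\max\{\|x-x_*\|,\|x_+-x_*\|\}.$$

Section 2 analyzes one step, and Section 3 deduces the convergence theorem. Section 4 checks the hypotheses for nonlinear least squares.

## 2. A One-Step Inequality for the Structured BFGS Update.

We first choose coordinates. Let $T=\nabla^2f(x_*)^{1/2}$ and take $T(x-x_*)$ as the new variable. Multiply $s$ by $T$, multiply $\nabla f$, $y^\#$, $y^S$ and $v$ by $T^{-1}$, and replace each matrix $M$ among $\nabla^2 f,A,B^S,C,S$ by $T^{-1}MT^{-1}$. The inner products in (3) and (4) are unchanged, so (2)–(4) keep their form. Assumptions A1–A4 remain true with new constants and a new ball. We may therefore suppose that

$$x_*=0,\qquad C(0)+S(0)=I. \tag{5}$$

The matrix error will be measured with the following form of the Pythagorean theorem. Its left inequality also appears as Lemma 3.3 of Ref. 12.

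**LEMMA 2.1.** *Let $M$ be symmetric, let $u$ be a unit vector, and put $P=I-uu^T$. Then*

$$\|PMP\|_F^2+\|Mu\|^2\le\|M\|_F^2\le\|PMP\|_F^2+2\|Mu\|^2. \tag{6}$$

*Proof.* Use an orthonormal basis whose first vector is $u$. Then $Mu$ is the first column of $M$, and its transpose is the first row. The matrix $PMP$ is $M$ with this row and column set to zero. Sum the squares of the entries. ∎

The next proposition contains all of the analysis of the method.

**PROPOSITION 2.2.** *Assume A1–A4 and (5). There are constants $\delta,c>0$ with the following property. Let $A$ be symmetric, put $E=A-S(0)$ and $r=\|x\|$, and suppose that $\|E\|_F\le\delta$ and $0<r\le\delta$. Then (2)–(4) are well defined and $s\ne0$. With*

$$u=\frac{s}{\|s\|},\qquad \eta=\left(\|Eu\|^2+r^2\right)^{1/2},\qquad E_+=A_+-S(0),$$

*we have*

$$\|x_+\|\le\min\{c\eta,\tfrac12\}\,r, \tag{7}$$

$$\|E_+\|_F^2\le\|E\|_F^2-\tfrac12\eta^2+cr^2. \tag{8}$$

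*Proof.* The symbol $O(t)$ denotes a scalar, vector or matrix whose norm is at most a constant times $t$ once $\delta$ is small. These constants depend only on $n,L,L_C,K$, and in particular not on $\delta$. We take $\delta$ smaller than the radius of $D$ and reduce it finitely many times below.

*The step.* By A2 and (5),

$$A+C(x)=I+E+O(r),\qquad \nabla f(x)=\int_0^1\nabla^2f(tx)\,x\,dt=x+O(r^2).$$

For small $\delta$, the matrix $A+C(x)$ is within $\frac12$ of $I$ and $\nabla f(x)\neq0$. Hence $s$ exists, $s\ne0$ and $s=O(r)$. Equation (2) now reads $s+Es=-x+O(r^2)$, that is,

$$x_+=-\|s\|\,Eu+O(r^2)=O(\eta r).$$

Since $\eta\le2\delta$, this gives (7) for small $\delta$. In particular $x_+,\bar x\in D$, $\|\bar x\|\le r$ and $\sigma=r$.

*The scale.* By A2, A4 and (5),

$$y^S/\|s\|=u+O(r),\qquad B^Su=u+Eu+O(r).$$

Both vectors are $u+O(\eta)$. Their inner products with $u$ are thus $1+O(\eta)$, which is positive for small $\delta$. So the square root in (4) exists and equals $1+O(\eta)$, and $v/\|s\|=2u+O(\eta)$. For small $\delta$ it follows that $v^Tu>0$, so that (3) is defined, and

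$$z:=\frac{v}{v^Tu}=u+O(\eta). \tag{9}$$

*The update.* Put $d=(y^\#-As)/\|s\|$. By A4, $d=-Eu+O(r)=O(\eta)$. Formula (3) becomes

$$E_+=E+dz^T+zd^T-(d^Tu)\,zz^T. \tag{10}$$

Multiplying (10) by $u$ and using $z^Tu=1$ gives

$$E_+u=Eu+d=O(r). \tag{11}$$

Now multiply (10) on both sides by $P=I-uu^T$. We have $d=O(\eta)$, and $Pz=O(\eta)$ by (9). Therefore

$$PE_+P=PEP+O(\eta^2). \tag{12}$$

Because $\|PEP\|_F\le\delta$ and $\eta\le2\delta$, equation (12) implies $\|PE_+P\|_F^2\le\|PEP\|_F^2+O(\delta\eta^2)$. Apply the right inequality in (6) to $E_+$, use (11), and then apply the left inequality in (6) to $E$:

$$\begin{aligned}\|E_+\|_F^2&\le\|PEP\|_F^2+O(\delta\eta^2)+O(r^2)\\&\le\|E\|_F^2-\|Eu\|^2+O(\delta\eta^2)+O(r^2).\end{aligned}$$

Finally, substitute $\|Eu\|^2=\eta^2-r^2$ and take $\delta$ so small that the term $O(\delta\eta^2)$ is at most $\frac12\eta^2$. This proves (8). ∎

*Remark 2.1.* The difficulty with the BFGS scale is that its deviation from the direction of $s$ involves the matrix error $Eu$, and not only the distance $r$ to the solution. In (12) this deviation is multiplied by the residual $d$. The resulting loss, of order $\delta\eta^2$, is absorbed by the gain $\eta^2$.

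## 3. Local Convergence Theory.

We now obtain Theorem 3.2 of Ref. 1, with the additional quantitative conclusion (13).

**THEOREM 3.1.** *Assume A1–A4. There are constants $\epsilon,\kappa>0$ such that, if $\|x_0-x_*\|<\epsilon$ and $A_0$ is symmetric with $\|A_0-S(x_*)\|<\epsilon$, then the structured BFGS method (2)–(4) is well defined. Either it reaches $x_*$ in finitely many steps, or*

$$\sum_{k=0}^\infty\left(\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\right)^2\le\kappa\left(\|x_0-x_*\|^2+\|A_0-S(x_*)\|^2\right). \tag{13}$$

*In particular, $x_k\to x_*$ q-superlinearly.*

*Proof.* The change of coordinates in Section 2 alters each norm in the statement by a factor lying between two fixed positive numbers. We may therefore assume (5). Take $\delta$ and $c$ from Proposition 2.2 and define

$$V_k=\|A_k-S(0)\|_F^2+2c\|x_k\|^2.$$

Choose $\epsilon$ so small that $V_0\le\min\{1,2c\}\,\delta^2$.

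Suppose that $V_k\le V_0$ and $x_k\ne0$. Then Proposition 2.2 applies to $(x_k,A_k)$, so the next step is defined. Write $\eta_k$ for the corresponding $\eta$. By (7), $2c\|x_{k+1}\|^2\le c\|x_k\|^2$. Adding this to (8) gives

$$V_{k+1}\le V_k-\tfrac12\eta_k^2. \tag{14}$$

By induction, the method is defined and (14) holds for as long as $x_k\ne0$. Summing (14) gives $\sum_k\eta_k^2\le2V_0$. By (7),

$$\sum_k\frac{\|x_{k+1}\|^2}{\|x_k\|^2}\le c^2\sum_k\eta_k^2\le2c^2V_0,$$

which proves (13). The terms of a convergent series tend to zero, so the convergence is q-superlinear. ∎

*Remark 3.1.* Let $\rho$ be the right side of (13). The arithmetic-geometric mean inequality, applied to the first $k$ terms of the series, gives

$$\|x_k-x_*\|\le(\rho/k)^{k/2}\,\|x_0-x_*\|,\qquad k\ge1.$$

Thus, under the hypotheses of Theorem 3.1, the structured method has a rate of the form found in Ref. 12 for the unstructured one.

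*Remark 3.2.* The scale entered the proof only through $v^Tu\neq0$ and (9). Both also hold for $v=y^S$, so the same proof covers the structured DFP method.

## 4. Application to Nonlinear Least Squares.

Let $R:\mathbb R^n\to\mathbb R^m$ be twice differentiable, with components $R_i$ and Jacobian $J$, and let $f=\frac12\|R\|^2$. Then $\nabla f=J^TR$, and the Hessian splits into

$$C(x)=J(x)^TJ(x),\qquad S(x)=\sum_{i=1}^mR_i(x)\nabla^2R_i(x).$$

The NL2SOL algorithm of Dennis, Gay and Welsch [Ref. 16] takes

$$y^\#=[J(x_+)-J(x)]^TR(x_+). \tag{15}$$

Following Ref. 1, we keep A1 and A3 and replace A2 by the following assumption.

**A2′:** On an open ball $D$ centered at $x_*$, the function $f$ is $C^2$ and, for some constants $L_1$ and $L_2$,

$$\|J(x)-J(x_*)\|\le L_1\|x-x_*\|,\qquad\|\nabla^2f(x)-\nabla^2f(x_*)\|\le L_2\|x-x_*\|.$$

The verification of A4 is essentially that of Lemma 4.1 in Ref. 1. We include it to keep the paper self-contained.

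**LEMMA 4.1.** *Assumption A2′ implies A2, and it implies A4 for the vector (15).*

*Proof.* Write $J_*=J(x_*)$. The Jacobian is bounded on $D$, and

$$C(x)-C(x_*)=(J(x)-J_*)^TJ(x)+J_*^T(J(x)-J_*).$$

This gives A2. For $x,x_+\in D$, the mean value inequality and A2′ yield

$$\nabla f(x_+)-\nabla f(x)=\nabla^2f(x_*)s+O(\sigma\|s\|),\qquad R(x_+)-R(x)=J_*s+O(\sigma\|s\|),$$

with constants independent of $x$ and $x_+$. Since $J(x)=J_*+O(\sigma)$,

$$\begin{aligned}y^\#&=\nabla f(x_+)-\nabla f(x)-J(x)^T[R(x_+)-R(x)]\\&=[\nabla^2f(x_*)-J_*^TJ_*]\,s+O(\sigma\|s\|)\\&=S(x_*)s+O(\sigma\|s\|).\qquad∎\end{aligned}$$

**THEOREM 4.2.** *For the nonlinear least-squares problem, assume A1, A2′ and A3, and let $y^\#$ be given by (15). If $x_0$ is sufficiently close to $x_*$ and the symmetric matrix $A_0$ is sufficiently close to $S(x_*)$, then the structured BFGS method is well defined. It either reaches $x_*$ in finitely many steps, or converges to $x_*$ q-superlinearly and satisfies (13).*

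*Proof.* Lemma 4.1 supplies the remaining hypotheses of Theorem 3.1. ∎

## 5. Conclusions and Summary.

Both convergence theorems of Ref. 1, the general one and the one for least squares, follow under their original hypotheses from the decrease (14). The only facts about the update behind this decrease are the secant equation, which gives (11), and the near alignment of the scale with the step, which gives (12). The structure needs no separate argument, because $C$ contributes only terms of order $\|x-x_*\|$ to the matrices in (2) and (4).

The analysis is local in the matrix as well as in the point, as are the theorems it proves. Inequality (8) implies bounded deterioration along the iteration, in the form $\|E_+\|_F\le\|E\|_F+\sqrt c\,r$. We have not reproved the bounded deterioration estimates of Ref. 1 for matrices far from the Hessian, since local convergence does not require them.
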